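\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A converse to the value function approach in composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pauwels used the value function to show that, on tame problems, the iterates of the composite Gauss-Newton (prox-linear) method either escape to infinity or converge with finite length. We prove a converse. For $C^3$ inner maps and proximal parameters above the local curvature, two inequalities on the value function characterize the displacement fields of the method, on bounded sets and up to a constant factor. Furthermore, let $f$ be tame with Lipschitz gradient, and let a tame Lipschitz field approximate $-\nabla f$ with relative error at most $\theta<1$. Its Euler scheme, with any small step, is exactly the Gauss-Newton iteration of a decomposition $f(x)=g(x,xx^T)$, where the tame convex function $g$ depends on the field and on the step. For suitable semi-algebraic decompositions of quadratic forms, and without any backtracking, the iterates can spiral, they can converge to a nondegenerate saddle from an open set, and it can be undecidable whether they converge or escape.
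\end{abstract}

\section{Introduction}
The composite Gauss-Newton method minimizes $g\circ F$, with $g$ convex and $F$ smooth, by linearizing $F$ inside $g$. Criticality of its cluster points goes back to \cite{burke}, and local convergence near sharp minima to \cite{bf}. Building on the value function technique of \cite{bp}, Pauwels \cite{pauwels} obtained a global result for a proximal version with backtracking. When the data are tame, for instance semi-algebraic, the iterates either escape to infinity or converge with finite length to a critical point.

For gradient dynamics, finite length is only the first of several results. Analytic gradient curves approach their limit with a limiting secant \cite{kmp}, and directional alignment of gradient descent is studied in \cite{bbms}. On $C^2$ functions with Lipschitz gradient, the gradient and proximal point methods with small steps almost never converge to a strict saddle \cite{lee}. One may hope for similar refinements of \cite{pauwels}, since a Gauss-Newton step is in several respects comparable to a proximal point step \cite{dil,dp}. In this direction, Davis and Drusvyatskiy \cite{dd} showed that strict saddles are unstable under active manifold and transversality conditions. They left open the Lipschitz properties of the iteration mapping.

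We show that none of these refinements holds under the assumptions of \cite{pauwels}, by describing which dynamics the method can produce. Our first theorem characterizes its displacement fields through the value function. It applies on bounded sets, up to a constant factor, for $C^3$ inner maps and proximal parameters above the curvature. The second one prescribes a tame objective with Lipschitz gradient. Every small-step Euler scheme of a tame, Lipschitz, gradient-like field is then exactly a Gauss-Newton iteration for some decomposition of that objective, with a fixed quadratic inner map. The examples follow from this construction. In particular, the alternative of \cite{pauwels} can be undecidable for a quadratic objective in five variables, and the convergence it guarantees admits no computable iteration bound in general.

The nonconvergence examples of \cite{mascarenhas,curiosities} rely on a specially built objective, and the attracting saddle in \cite[Section 1.1]{dd} on an objective that is not $C^2$. Here the objective can be a quadratic form, and the behaviour comes entirely from its decomposition. The closest result in spirit is that of B\'arta, Chill and Fa\v{s}angov\'a \cite{bcf}: away from equilibria, a differential equation with a strict Lyapunov function is a gradient system for some metric. We borrow the idea of encoding a field in a metric. We combine it with two classical devices, convex interpolation by suprema of affine functions \cite{rock,thg} and the representation of lower-$C^2$ functions by quadratics \cite[Theorem 10.33]{rw}. What is new is that a single convex function can impose all these metrics exactly, in discrete time, while leaving the objective unchanged.

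Section \ref{sec:setting} states the results and Section \ref{sec:prelim} collects the tools. The characterization is proved in Section \ref{sec:value}, and the case of a prescribed objective in Section \ref{sec:objective}. The examples are constructed in Section \ref{sec:examples}.

\section{Problem setting and main results}\label{sec:setting}
We fix an o-minimal structure on the real field. The reader may take ``definable'' to mean ``semi-algebraic''. The problem is to minimize $f=g\circ F$ over $D$, under the hypothesis of \cite{pauwels}.

\begin{assumption}\label{ass}
The map $F\colon\RR^n\to\RR^m$ is $C^2$, the function $g\colon\RR^m\to\RR$ is convex, the set $D\subset\RR^n$ is nonempty, closed and convex, and all three are definable.
\end{assumption}

For $\mu>0$, the model and the value function are
\[
h(x,y)=g(F(x)+\nabla F(x)(y-x)),\qquad V_\mu(x)=\min_{y\in D}\ h(x,y)+\frac\mu2\|y-x\|^2,
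\]
and $p_\mu(x)$ denotes the unique minimizer.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Composite Gauss-Newton.} Fix $x_0\in D$, $\mu_0>0$ and $\tau>1$. At iteration $k$, let $\mu$ be the first of $\mu_0,\tau\mu_0,\tau^2\mu_0,\dots$ for which $f(p_\mu(x_k))\le V_\mu(x_k)$, and set $x_{k+1}=p_\mu(x_k)$.
\end{minipage}}
\end{center}

By \cite[Lemma 4.2]{pauwels}, $p_\mu$ and $V_\mu$ are continuous and definable. By \cite[Theorem 2.2]{pauwels}, either $\|x_k\|\to\infty$, or $(x_k)$ has finite length and converges to a critical point.

We call $\mu$ \emph{safe} on a set $S$ if there is $\mu'<\mu$ such that
\[
\nabla^2\ip vF(x)\preceq\mu' I\quad\text{for all }x\in S\text{ and }v\in\partial g\big(F(x)+\nabla F(x)(p_\mu(x)-x)\big).
\]
On a bounded set every large $\mu$ is safe. Indeed, $\|p_\mu(x)-x\|$ is nonincreasing in $\mu$, so these subgradients are bounded uniformly in $\mu\ge1$.

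All our constructions use $D=\RR^n$ and the inner map $\Phi(x)=(x,xx^T)$, whose second component is a symmetric matrix. Note that
\begin{equation}\label{eq:lin}
\Phi(x)+\nabla\Phi(x)(y-x)=\big(y,\ yy^T-(y-x)(y-x)^T\big).
\end{equation}

\begin{definition}
Let $\eps>0$. A pair $(g,\mu)$ is \emph{$\eps$-accurate} if $g$ is finite, convex, definable and nonincreasing in its matrix argument for the semidefinite order, and if, for $F=\Phi$ and $D=\RR^n$,
\[
0\le h(x,y)-g(\Phi(y))\le\eps\mu\|y-x\|^2\quad\text{for all }x,y\in\RR^n.
\]
Its \emph{objective} is $g\circ\Phi$. Its \emph{iterates} are those of the method with $\mu_0=\mu$.
\end{definition}

The lower bound shows that the method never backtracks, so $x_{k+1}=p_\mu(x_k)$. By monotonicity, the matrix part of every subgradient of $g$ is negative semidefinite, so $\mu$ is safe on $\RR^n$. When $\eps$ is small, the subproblem differs from the proximal point subproblem by a small fraction of the proximal term.

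\begin{theorem}\label{th:char}
Let $S\subset\RR^n$ be nonempty and bounded, and let $X\colon S\to\RR^n$ be bounded and definable. The following are equivalent.
\begin{enumerate}
\item[(i)] There are a problem satisfying Assumption \ref{ass} with $F$ of class $C^3$, a parameter $\mu$ safe on $S$, and $s>0$, such that $p_\mu=\id+sX$ on $S$.
\item[(ii)] There are definable $V\colon S\to\RR$ and $w\colon S\to\RR^n$, and constants $\theta\in[0,1)$, $\sigma>0$, $\rho\ge0$, such that for all $x,x'\in S$,
\begin{gather}
\|w(x)+X(x)\|\le\theta\|X(x)\|,\label{eq:R}\\
V(x')\ge V(x)+\ip{w(x)}{x'-x}+\sigma\|X(x')-X(x)\|^2-\rho\|x'-x\|^2.\label{eq:C}
\end{gather}
\end{enumerate}
Moreover, if (ii) holds and $\eps>\theta/(1-\theta)$, then for every small enough $s>0$ there is an $\eps$-accurate pair with $\mu=1/((1+\eps)s)$ such that $p_\mu=\id+sX$ and $V_\mu=V$ on $S$.
\end{theorem}

\begin{remark}
Up to a rescaling of $V$ and $w$, \eqref{eq:R} says that $\ip wX\le-a\|X\|^2$ and $\|w\|\le b\|X\|$ for some $a,b>0$. These are the infinitesimal forms of the descent and subgradient estimates used in \cite{pauwels}, and they imply the angle condition of \cite{ama}. Inequality \eqref{eq:C} is automatic when $X$ and $w=\nabla V$ are Lipschitz on $\RR^n$.
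\end{remark}

Our main result prescribes the objective, on the whole space.

\begin{theorem}\label{th:main}
Let $f\colon\RR^n\to\RR$ be definable with $L$-Lipschitz gradient, $L>0$. For a field $X\colon\RR^n\to\RR^n$, consider the condition
\begin{equation}\label{eq:G}
\|\nabla f(x)+X(x)\|\le\theta\|X(x)\|\quad\text{for all }x\in\RR^n.
\end{equation}
\begin{enumerate}
\item Suppose that $f=g\circ F$ under Assumption \ref{ass}, that $D=\RR^n$, and that $h(x,y)\le f(y)+\frac\Lambda2\|y-x\|^2$ for some $\Lambda\ge0$ and all $x,y$. Then, for every $\mu>0$, the field $X=(\mu+\Lambda+L)(p_\mu-\id)$ satisfies \eqref{eq:G} with $\theta=(\Lambda+L)/(\mu+\Lambda+L)$.
\item Conversely, let $X$ be definable and Lipschitz, suppose that \eqref{eq:G} holds with $\theta\in[0,1)$, and let $\eps>\theta/(1-\theta)$. For every small enough $s>0$ there is an $\eps$-accurate pair with $\mu=1/((1+\eps)s)$ such that
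\[
g(x,xx^T)=f(x)\quad\text{and}\quad p_\mu(x)=x+sX(x)\qquad\text{for all }x\in\RR^n.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take $f(x)=\frac12|x|^2$ on $\RR^2=\mathbb C$ and $X(x)=(-1+i\omega)x$ with $\omega>0$, so that $\theta=\omega/\sqrt{1+\omega^2}$. The iterates $x_k=(1-s+is\omega)^kx_0$ form a spiral of length at least $\omega|x_0|$. The length in \cite[Theorem 2.2]{pauwels} therefore has no bound in terms of $f$, $F$ and $x_0$ alone. No positive multiple of this $X$ satisfies \eqref{eq:G} with a smaller $\theta$, so item 1 forces $2\eps+1/\mu\ge\theta/(1-\theta)$. Thus the threshold on $\eps$ in item 2 is optimal up to a factor $2$.
\end{remark}

The next examples exist for every $\eps>0$. They cannot be excluded by asking $\mu$ to be a large multiple of the model error constant.

\begin{theorem}\label{th:ex}
Let $\eps>0$.
\begin{enumerate}
\item \emph{Saddles.} Let $f$ be definable and $C^2$ with Lipschitz gradient, and let $\bar x$ be a critical point at which $\nabla^2f$ has a positive eigenvalue. There is an $\eps$-accurate pair with objective $f$ whose iterates converge to $\bar x$ from a nonempty open set of initial points.
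\item \emph{Arbitrary secant dynamics.} Let $\Omega\subset\RR^{n-1}$ be nonempty and bounded, and let $T\colon\Omega\to\RR^{n-1}$ be definable and Lipschitz. For every small enough $s>0$ there is an $\eps$-accurate pair with objective $\frac12\|x\|^2$ such that
\[
p_\mu(t,s^2tu)=(1-s)\,(t,s^2t\,T(u))\quad\text{for all }t>0,\ u\in\Omega.
\]
\item \emph{Undecidability.} There is a semi-algebraic $\eps$-accurate pair with objective $\frac12(t^2+\|y\|^2-z^2)$ on $\RR\times\RR^3\times\RR$ for which no algorithm decides, given $x_0\in\QQ^5$, whether the iterates converge or escape to infinity.
\item \emph{No computable bound.} There is a semi-algebraic $\eps$-accurate pair on $\RR^5$, with a coercive objective with Lipschitz gradient, for which no algorithm computes from $x_0\in\QQ^5$ an index $k$ such that $\|x_k-\lim_jx_j\|\le1$.
\item \emph{Regularity.} For every $\alpha>1/2$ there is a semi-algebraic $\eps$-accurate pair on $\RR$ for which $p_\mu$ is not $\alpha$-H\"older near $0$.
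\end{enumerate}
\end{theorem}

Item 5 shows that the iteration mapping need not be locally Lipschitz, which addresses the question of \cite[Section 1.4]{dd}. Its threshold is exact for $C^3$ inner maps, since $p_\mu$ is then locally $1/2$-H\"older (Lemma \ref{lem:nec}). For general parametric programs, loss of Lipschitz stability is classical \cite{robinson}.

So far $g$ depends on $\mu$. Two of the phenomena also occur for a fixed problem and all small steps.

\begin{theorem}\label{th:fixed}
For each function $f$ below there is a finite convex semi-algebraic $g$ with $g\circ\Phi=f$ such that the method never backtracks and, for every large enough $\mu_0$, behaves as follows.
\begin{enumerate}
\item For $f(t,z)=\frac12(t^2+z^2)$, we have $x_k=\zeta^kx_0$ for some $\zeta\in\mathbb C\setminus\RR$ with $|\zeta|<1$. In particular, $x_k/\|x_k\|$ has no limit when $x_0\ne0$.
\item For $f(t,z)=\frac12(t^2-z^2)$, we have $x_k\to0$ for every $x_0$ in the cone $\{t>0,\ |z|\le6t/\mu_0\}$.
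\end{enumerate}
\end{theorem}

\begin{remark}
Oscillating secants are familiar under quadratic convergence, as for Newton's method in the complex plane. Here they occur with arbitrarily small steps, on the simplest strongly convex function. Our outer functions are built for the purpose, and we make no claim about generic problems or about a given outer function such as a norm.
\end{remark}

\section{Notations and preliminary results}\label{sec:prelim}
\subsection{Notations}
Norms are Euclidean for vectors and spectral for matrices, and $\|d\|_M^2=\ip{Md}d$. A \emph{quadratic} is a polynomial of degree at most $2$ on $\RR^n$. A set of quadratics is definable if the set of their coefficient vectors is. When two points $x,x'$ are considered, we put $\delta=x'-x$, omit the argument $x$, and use a prime for evaluation at $x'$.

\subsection{Results from convex analysis}
The first lemma supplies all our outer functions.

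\begin{lemma}\label{lem:family}
Let $\mathcal Q$ be a nonempty definable set of quadratics with $-\Lambda I\preceq\nabla^2q\preceq0$, such that $f=\sup_{q\in\mathcal Q}q$ is finite everywhere. There is a finite convex definable $g$, nonincreasing in its matrix argument, such that $g\circ\Phi=f$ and
\begin{equation}\label{eq:model}
h(x,y)=\sup_{q\in\mathcal Q}\ q(x)+\ip{\nabla q(x)}{y-x},\qquad 0\le h(x,y)-f(y)\le\frac\Lambda2\|y-x\|^2.
\end{equation}
\end{lemma}
\begin{proof}
The function $\hat q(u,Z)=q(u)+\frac12\operatorname{tr}\big(\nabla^2q\,(Z-uu^T)\big)$ is affine in $(u,Z)$, nonincreasing in $Z$, and satisfies $\hat q\circ\Phi=q$. Put $g=\sup_q\hat q$. It is convex and definable, and it is finite because $f$ is finite and the Hessians are bounded. At the point \eqref{eq:lin}, $\hat q$ takes the value
\[
q(y)-\tfrac12\ip{\nabla^2q\,(y-x)}{y-x}=q(x)+\ip{\nabla q(x)}{y-x}.
\]
The two sides give the two parts of \eqref{eq:model}.
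\end{proof}

\begin{lemma}\label{lem:B}
Let $B\colon\RR^n\to\RR$ be convex with $B(0)=0$ and $B\le\frac\Lambda2\|\cdot\|^2$, where $\Lambda>0$. If $\xi\in\partial B(d)$, then $\|\xi-\Lambda d\|\le\Lambda\|d\|$. In particular, $\ip\xi d\ge0$ and $\|\xi\|\le2\Lambda\|d\|$.
\end{lemma}
\begin{proof}
The upper bound forces $\partial B(0)=\{0\}$, so $B\ge0$. Hence
\[
\frac{\|\xi\|^2}{2\Lambda}\ge B(\xi/\Lambda)\ge\ip\xi{\xi/\Lambda-d}.
\]
This reads $\|\xi\|^2\le2\Lambda\ip\xi d$, which is the claim.
\end{proof}

\subsection{Results from geometry}
Definability is preserved by algebraic operations, composition, differentiation, and suprema or infima over definable families. A definable family of nonempty sets has a definable selection \cite{coste}.

\begin{lemma}\label{lem:reflect}
If $\|r\|\le\theta\|X\|$, there is a symmetric matrix $E$, depending semi-algebraically on $(r,X)$, such that $EX=r$ and $\|E\|\le\theta$.
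\end{lemma}
\begin{proof}
Take $E=0$ if $r=0$. Otherwise take $\|r\|/\|X\|$ times the hyperplane reflection that exchanges $X/\|X\|$ and $r/\|r\|$, or times the identity if these vectors coincide.
\end{proof}

\section{Value function and interpolation properties}\label{sec:value}
The vector $(H-\mu I)d$ below is the one that appears in the gradient formula in the proof of \cite[Lemma 4.2]{pauwels}. We need the corresponding second order estimate.

\begin{lemma}\label{lem:nec}
Let Assumption \ref{ass} hold with $F$ of class $C^3$. Let $S$ be bounded and definable, $\mu>0$ and $d=p_\mu-\id$. There are a constant $\rho_1$ and a bounded definable selection $v(x)\in\partial g(F(x)+\nabla F(x)d(x))$ such that, with $H(x)=\nabla^2\ip{v(x)}F(x)$, for all $x,x'\in S$,
\begin{equation}\label{eq:nec}
V_\mu(x')\ge V_\mu(x)+\ip{(H-\mu I)d}\delta+\frac\mu4\|d'-d\|^2-\rho_1\|\delta\|^2.
\end{equation}
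In particular, $p_\mu$ is $1/2$-H\"older on $S$.
\end{lemma}
\begin{proof}
Let $x\in S$ and $u=F(x)+\nabla F(x)d$. By optimality of $x+d$, there is $v\in\partial g(u)$ such that $\nu=-\nabla F(x)^Tv-\mu d$ is normal to $D$ at $x+d$. We select $v$ definably. Both $d$ and $v$ are bounded on $S$, because $p_\mu$ is continuous and $g$ is locally Lipschitz. Put
\[
q(z)=g(u)+\ip v{F(z)-u}+\ip\nu{z-x-d}.
\]
Then $\nabla q(x)=-\mu d$ and $\nabla^2q(x)=H$. Since $v\in\partial g(u)$ and $x'+d'\in D$,
\[
V_\mu(x')\ge q(x')+\ip{\nabla q(x')}{d'}+\frac\mu2\|d'\|^2.
\]
Equality holds for $x'=x$, so $V_\mu(x)=q(x)-\frac\mu2\|d\|^2$.

The second and third derivatives of $q$ are bounded on a ball containing $S$, uniformly in $x$. Thus $q(x')=q(x)-\mu\ip d\delta+O(\|\delta\|^2)$ and $\nabla q(x')=-\mu d+H\delta+O(\|\delta\|^2)$. Substitution gives
\[
V_\mu(x')-V_\mu(x)\ge\ip{(H-\mu I)d}\delta+\frac\mu2\|d'-d\|^2+\ip{H\delta}{d'-d}-O(\|\delta\|^2),
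\]
and Young's inequality yields \eqref{eq:nec}. Adding \eqref{eq:nec} to the same inequality with $x$ and $x'$ exchanged gives $\|d'-d\|^2=O(\|\delta\|)$.
\end{proof}

We now reverse this argument. From here on,
\[
c=\frac1{1+\eps},\qquad\mu=\frac cs.
\]
Then $\eps\mu=(1-c)/s$, and the condition $\eps>\theta/(1-\theta)$ reads $\theta<1-c$.

\begin{lemma}\label{lem:interp}
Let $S$ be nonempty, possibly unbounded. Let $V,w,X$ be definable on $S$ and satisfy \eqref{eq:R} with $\beta:=1-c-\theta>0$. Suppose that for all $x,x'\in S$,
\begin{equation}\label{eq:Cs}
V'-V-\ip w\delta\ge3s\|X'-X\|^2-\frac\beta{4s}\|\delta\|^2.
\end{equation}
There is a definable symmetric matrix field $N$ on $S$ with
\begin{equation}\label{eq:N}
NX=-w-cX,\qquad\beta I\preceq N\preceq2(1-c)I,
\end{equation}
and the following holds for the quadratics $q_x$, $x\in S$, defined by
\[
q_x(x+\delta)=V+\frac{cs}2\|X\|^2-c\ip X\delta-\frac1{2s}\|\delta\|_N^2\qquad(\delta\in\RR^n).
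\]
\begin{enumerate}
\item Each $q=q_x$ satisfies $-2\eps\mu I\preceq\nabla^2q\preceq0$ and
\begin{equation}\label{eq:below}
q(x')+s\ip{\nabla q(x')}{X'}\le V'-\frac{cs}2\|X'\|^2\quad\text{for all }x'\in S.
\end{equation}
\item Let $\mathcal Q$ be a definable set of quadratics with these two properties, which contains every $q_x$ and has a finite pointwise supremum. Then Lemma \ref{lem:family} gives an $\eps$-accurate pair $(g,\mu)$ with $p_\mu=\id+sX$ and $V_\mu=V$ on $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:reflect} with $r=-w-X$ and set $N=(1-c)I+E$. This gives \eqref{eq:N} and the bounds on $\nabla^2q_x=-N/s$.

Put $e=X'-X$. We have $\nabla q_x(x')=-cX-N\delta/s$. Using $cX+NX=-w$, the right side of \eqref{eq:below} minus its left side equals
\[
V'-V-\ip w\delta-\frac{cs}2\|e\|^2+\ip{N\delta}e+\frac1{2s}\|\delta\|_N^2.
\]
Now $\ip{N\delta}e\ge-\frac1{4s}\|\delta\|_N^2-s\|e\|_N^2$ and $\frac c2\|e\|^2+\|e\|_N^2\le3\|e\|^2$. The expression is therefore at least
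\[
V'-V-\ip w\delta-3s\|e\|^2+\frac\beta{4s}\|\delta\|^2,
\]
which is nonnegative by \eqref{eq:Cs}. This proves item 1.

For item 2, accuracy follows from \eqref{eq:model} with $\Lambda=2\eps\mu$. Let $x\in S$. Keeping only $q_x$ in the supremum \eqref{eq:model}, we get for every $y$
\[
h(x,y)+\frac\mu2\|y-x\|^2\ge V+\frac\mu2\|y-x-sX\|^2.
\]
At $y=x+sX$ the left side is at most $V$, because every member of $\mathcal Q$ satisfies \eqref{eq:below}. So this point is the minimizer and the minimum is $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:char}]
Assume (i) and apply Lemma \ref{lem:nec}, where $d=sX$. There are $K>0$ and $\mu'\in[0,\mu)$ with $-KI\preceq H\preceq\mu'I$ on $S$. Set
\[
V=\frac{V_\mu}{s(\mu+K)},\qquad w=\frac{(H-\mu I)X}{\mu+K}.
\]
Then \eqref{eq:nec} gives \eqref{eq:C}. Since $w+X=(H+KI)X/(\mu+K)$, inequality \eqref{eq:R} holds with $\theta=(\mu'+K)/(\mu+K)<1$.

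Assume (ii) and let $\eps>\theta/(1-\theta)$. Inequality \eqref{eq:Cs} holds as soon as $3s\le\sigma$ and $4s\rho\le\beta$. The map $w$ is bounded by \eqref{eq:R}, and then $V$ is bounded by \eqref{eq:C}. So the quadratics $q_x$ have bounded coefficients, and Lemma \ref{lem:interp} applies to $\mathcal Q=\{q_x:x\in S\}$. This proves the last assertion of the theorem, which implies (i).
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:objective}
For item 1, fix $x$ and put $B(d)=h(x,x+d)-f(x)-\ip{\nabla f(x)}d$. This function is convex, vanishes at $0$ and is at most $\frac{\Lambda+L}2\|d\|^2$. At $d=p_\mu(x)-x$, optimality gives $-\nabla f(x)-\mu d\in\partial B(d)$. By Lemma \ref{lem:B},
\[
\|\nabla f(x)+(\mu+\Lambda+L)d\|\le(\Lambda+L)\|d\|,
\]
as claimed.

Item 2 is the case $S=\RR^n$, $Y=X$, $\Pi=0$ of the next lemma. The general case allows the field to vary quickly across a thin set, which we use in Section \ref{sec:examples}.

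\begin{lemma}\label{lem:thin}
Let $f,X,\theta,\eps$ be as in item 2 of Theorem \ref{th:main}, and let $K>0$. There is $s_0>0$ with the following property. Let $0<s\le s_0$, let $\Pi$ be an orthogonal projection of $\RR^n$, and let $Y\colon S\to\RR^n$ be definable on a nonempty set $S$. Suppose that for all $x,x'\in S$,
\begin{equation}\label{eq:thin}
\|Y-X\|\le Ks\|X\|,\qquad\|\Pi x\|\le Ks^2\|X\|,\qquad\|Y'-Y\|\le K\Big(\|\delta\|+\frac{\|\Pi\delta\|}s\Big).
\end{equation}
Then there is an $\eps$-accurate pair $(g,c/s)$ with objective $f$ such that $p_\mu=\id+sY$ on $S$.
\end{lemma}
\begin{proof}
All constants, including those in $O(\cdot)$ and in the phrase ``for small $s$'', depend only on $L,K,\theta,\eps$ and the Lipschitz constant of $X$.

\medskip\noindent\emph{Choice of the value function.} On $\RR^n$, define
\[
W=-\ip{\nabla f+cX}X,\qquad R=\frac34W+\frac c2\|X\|^2.
\]
By \eqref{eq:G},
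\begin{equation}\label{eq:W}
W\ge(1-c-\theta)\|X\|^2,\qquad\|\nabla f\|\le2\|X\|.
\end{equation}
The function $R\ge0$ is a quadratic form in the Lipschitz map $(X,\nabla f)$, whose norm is at most $3\|X\|$. Hence there is $C$ such that
\[
R(z)\ge R(x)-C\|X(x)\|\,\|z-x\|-C\|z-x\|^2\quad\text{for all }x,z.
\]
For $A>C$, the Moreau envelope $\tilde R(x)=\min_zR(z)+A\|z-x\|^2$ therefore lies between $R-\frac{C^2}{4(A-C)}\|X\|^2$ and $R$. Using \eqref{eq:W}, fix $A$ so large that
\begin{equation}\label{eq:window}
\frac58W\le\tilde R-\frac c2\|X\|^2\le\frac34W.
\end{equation}
Select a minimizer $z(x)$ definably and put $\eta(x)=2A(x-z(x))$. Since $A\|z(x)-x\|^2\le R(x)$, we have $\eta=O(\|X\|)$. Using $z(x)$ as a competitor at $x'$ gives
\[
\tilde R'\le\tilde R+\ip\eta\delta+A\|\delta\|^2.
\]
On $S$, set
\[
V=f-s\tilde R+\frac{6K^2}s\|\Pi x\|^2,\qquad w=\nabla f-s\eta+\frac{12K^2}s\Pi x.
\]
By \eqref{eq:thin},
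\begin{equation}\label{eq:approx}
V=f-s\tilde R+O(s^3\|X\|^2),\qquad w=\nabla f+O(s\|X\|),\qquad Y=X+O(s\|X\|).
\end{equation}

\medskip\noindent\emph{The interpolation conditions.} Fix $\theta_1\in(\theta,1-c)$ and let $\beta=1-c-\theta_1$. For small $s$, \eqref{eq:G} and \eqref{eq:approx} give $\|w+Y\|\le\theta_1\|Y\|$. Furthermore,
\begin{align*}
V'-V-\ip w\delta&\ge\frac{6K^2}s\|\Pi\delta\|^2-\Big(\frac L2+sA\Big)\|\delta\|^2,\\
3s\|Y'-Y\|^2&\le\frac{6K^2}s\|\Pi\delta\|^2+6K^2s\|\delta\|^2.
\end{align*}
So $(V,w,Y)$ satisfies \eqref{eq:Cs} for small $s$. Let $N$ and $q_x$ be given by Lemma \ref{lem:interp} for this triple.

\medskip\noindent\emph{Each $q_x$ lies below $f$.} By \eqref{eq:window} and \eqref{eq:approx},
\[
f(x)-q_x(x)\ge\frac58sW-O(s^2\|X\|^2).
\]
For every $\delta\in\RR^n$, Lipschitz continuity of $\nabla f$ gives
\[
(f-q_x)(x+\delta)\ge f(x)-q_x(x)+\ip b\delta+\frac1{2s}\ip{(N-sLI)\delta}\delta,
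\]
where $b=\nabla f+cY=-NY+O(s\|X\|)$ by \eqref{eq:N} and \eqref{eq:approx}. For small $s$, the matrix $N-sLI$ is positive definite with inverse $N^{-1}+O(s)$. The minimum over $\delta$ of the last two terms is thus
\[
-\frac s2\ip{(N-sLI)^{-1}b}b=-\frac s2\ip{NY}Y+O(s^2\|X\|^2)=-\frac s2W+O(s^2\|X\|^2).
\]
In the last step we used $\ip{NY}Y=-\ip{w+cY}Y=W+O(s\|X\|^2)$. It follows that
\[
\inf(f-q_x)\ge\frac18sW-O(s^2\|X\|^2),
\]
which is nonnegative for small $s$ by \eqref{eq:W}.

\medskip\noindent\emph{Completion of the family.} For $a\in\RR^n$, let
\[
r_a(y)=f(a)+\ip{\nabla f(a)}{y-a}-\frac L2\|y-a\|^2.
\]
Then $r_a\le f$ and $r_a(a)=f(a)$. For $x\in S$,
\begin{align*}
r_a(x)+s\ip{\nabla r_a(x)}Y&=r_a(x+sY)+\frac L2s^2\|Y\|^2\\
&\le f+s\ip{\nabla f}Y+Ls^2\|Y\|^2\\
&=f-s\big(W+c\|X\|^2\big)+O(s^2\|X\|^2).
\end{align*}
On the other hand, by \eqref{eq:window} and \eqref{eq:approx},
\[
V-\frac{cs}2\|Y\|^2\ge f-s\Big(\frac34W+c\|X\|^2\Big)-O(s^2\|X\|^2).
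\]
By \eqref{eq:W}, for small $s$ every $r_a$ satisfies \eqref{eq:below} for the triple $(V,w,Y)$. Also $L\le2\eps\mu$ for small $s$. The definable set $\mathcal Q=\{q_x:x\in S\}\cup\{r_a:a\in\RR^n\}$ has supremum $f$, and item 2 of Lemma \ref{lem:interp} concludes the proof.
\end{proof}

\section{Proofs of Theorems \ref{th:ex} and \ref{th:fixed}}\label{sec:examples}
\subsection{Proof of Theorem \ref{th:ex}}
\paragraph{Item 1.} We may assume $\bar x=0$. Let $e$ be a unit eigenvector of $\nabla^2f(0)$ with eigenvalue $\lambda>0$. Let $\pi_r(a)$ be the projection of $a$ onto the closed ball of centre $0$ and radius $r$. It is $1$-Lipschitz in each of $a$ and $r$. For $\kappa\in(0,1/2)$, the field
\[
X(x)=-\nabla f(x)+\pi_{\kappa\|\nabla f(x)\|}\big(\nabla f(x)-\lambda x\big)
\]
is definable and Lipschitz, and it satisfies \eqref{eq:G} with $\theta=\kappa/(1-\kappa)$. Take $\kappa$ so small that $\theta/(1-\theta)<\eps$.

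As $x\to0$ and $x/\|x\|\to e$, we have $\nabla f(x)/\|x\|\to\lambda e$. Hence, for some $r>0$, the inequality $\|\nabla f(x)-\lambda x\|\le\kappa\|\nabla f(x)\|$ holds on the open set
\[
\mathcal U=\big\{x:\ 0<\|x\|<r,\ \big\|x/\|x\|-e\big\|<r\big\}.
\]
There $X(x)=-\lambda x$. Theorem \ref{th:main}, with a small $s<1/\lambda$, gives $p_\mu(x)=(1-s\lambda)x$ on $\mathcal U$. This map leaves $\mathcal U$ invariant and its orbits tend to $0$.

\paragraph{A construction for items 2 to 4.} Write $x=(t,y,z)$ with $t,z\in\RR$, and let
\[
f(x)=\tfrac12(t^2+\|y\|^2)+\phi(z),
\]
where $\phi$ is semi-algebraic with Lipschitz derivative. Let $\Omega$ and $T$ be as in item 2, and let $\chi\colon\Omega\to\RR$ be definable and Lipschitz. We apply Lemma \ref{lem:thin} with $X=-\nabla f$, $\theta=0$, $\Pi(t,y,z)=(0,y,0)$ and
\begin{gather*}
S=\{(t,s^2tu,z):\ t>0,\ u\in\Omega,\ z\in\RR\},\\
Y=X+st\,U(u),\qquad U(u)=\big(0,\ (1-s)(T(u)-u),\ \chi(u)\big).
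\end{gather*}
The map $U$ is bounded and Lipschitz uniformly in $s\in(0,1)$, and $\|X\|\ge t$. This gives the first two inequalities in \eqref{eq:thin}. The third one follows from
\begin{gather*}
\|t'U(u')-tU(u)\|\le|t'-t|\sup\|U\|+\operatorname{Lip}(U)\,t\|u'-u\|,\\
t\|u'-u\|\le s^{-2}\|\Pi\delta\|+|t'-t|\,\|u'\|.
\end{gather*}
The constant $K$ so obtained does not depend on $s$. For small $s$ we get an $\eps$-accurate pair with objective $f$ whose iteration on $S$ reads
\begin{equation}\label{eq:sim}
t^+=(1-s)t,\qquad u^+=T(u),\qquad z^+=z-s\phi'(z)+s^2t\chi(u).
\end{equation}
Here $\phi'$ is the derivative of $\phi$. The same argument without the variable $z$ proves item 2.

\paragraph{Items 3 and 4.} A two-counter machine has finitely many instructions $1,\dots,\ell$. Each one either increments a counter and jumps, or tests a counter for zero, decrements it if it is positive and jumps according to the test, or halts. There is a fixed machine for which halting from a given configuration is undecidable \cite[Chapter 14]{minsky}. We encode it by a piecewise affine map, a standard technique (see for instance \cite{kcg}).

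The configuration with instruction $i$ and counters $a,b\in\NN$ is represented by
\[
u=(i,2^{-a},2^{-b})\in\Omega=\{1,\dots,\ell\}\times J\times J,\qquad J=[0,\tfrac12]\cup\{1\}.
\]
The connected component of $u$ in $\Omega$ determines the instruction and the outcome of the zero tests. So the transition extends to a map $T$ that is affine on each component. On halting components we set $T=\id$ and $\chi=1$, and elsewhere $\chi=0$. The components are finitely many disjoint compact sets, so $T$ and $\chi$ are semi-algebraic and Lipschitz.

Fix a small rational $s$. If $u_0$ encodes a configuration, start from $x_0=(1,s^2u_0,0)\in\QQ^5$. The iterates stay in $S$ and obey \eqref{eq:sim}, and $u_k$ encodes the $k$-th configuration. We have $(t_k,y_k)\to0$. Moreover $z_k=0$ if none of $u_0,\dots,u_{k-1}$ is halting, while $z_{k+1}>0$ at the first halting index $k$.

For item 3, take $\phi(z)=-z^2/2$. Then $z_{k+1}\ge(1+s)z_k$. The iterates escape to infinity if the machine halts, and they converge to $0$ otherwise.

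For item 4, take $\phi(z)=-z^2/2$ for $|z|\le1$ and $\phi(z)=(|z|-2)^2/2-1$ for $|z|\ge1$. The objective is coercive, so all sequences of iterates converge by \cite[Theorem 2.2]{pauwels}. If the machine halts, $z_k$ grows geometrically until it enters $[1,\infty)$. It then stays there and satisfies $z_{k+1}-2=(1-s)(z_k-2)+s^2t_k$, so $z_k\to2$. In that case $\|x_k-\lim_jx_j\|\le1$ forces $z_k\ne0$. Given an index $k$ as in item 4, the machine therefore halts if and only if it halts within $k$ steps. Such an index cannot be computable.

\paragraph{Item 5.} Choose a rational $\gamma$ with $1/2<\gamma<\min(\alpha,1)$, and a small $\kappa>0$. On $S=[0,1]$ let
\[
X=1+\kappa x^\gamma,\qquad V=\kappa x^{2\gamma}-x,\qquad w=2\gamma\kappa x^{2\gamma-1}-1.
\]
Then \eqref{eq:R} holds with $\theta=3\kappa$. Put $a=x^\gamma$ and $b=(x')^\gamma$. The weighted arithmetic-geometric mean inequality gives $\gamma x^{2\gamma-1}x'\le(1-\gamma)b^2+(2\gamma-1)ab$. Hence
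\[
V'-V-w\delta=\kappa\big(b^2+(2\gamma-1)a^2-2\gamma x^{2\gamma-1}x'\big)\ge\kappa(2\gamma-1)(b-a)^2,
\]
which is \eqref{eq:C} with $\sigma=(2\gamma-1)/\kappa$ and $\rho=0$. For small $\kappa$ and $s$, Theorem \ref{th:char} gives an $\eps$-accurate pair with $p_\mu(x)=x+s+s\kappa x^\gamma$ on $[0,1]$. \qed

\subsection{Proof of Theorem \ref{th:fixed}}
Let $M$ be a semi-algebraic field of symmetric matrices on $\RR^2$ with $20I\preceq M\preceq60I$. Apply Lemma \ref{lem:family} to the concave quadratics
\[
y\mapsto f(y)-\tfrac12\|y-a\|_{M(a)}^2,\qquad a\in\RR^2.
\]
Their supremum is $f$. By \eqref{eq:model} the method never backtracks, and $h(x,x+d)=f(x)+\ip{\nabla f(x)}d+B_x(d)$, where
\[
B_x(d)=\frac12\sup_a\Big(\|d\|_{M(a)}^2-\|x+d-a\|_{M(a)}^2\Big).
\]
Terms with $\|x+d-a\|>2\|d\|$ are negative, and $a=x+d$ is allowed. Therefore
\begin{equation}\label{eq:sandwich}
\tfrac12\|d\|_{M(x+d)}^2\le B_x(d)\le\sup_{\|a-x\|\le3\|d\|}\tfrac12\|d\|_{M(a)}^2.
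\end{equation}
Write $\mu=\mu_0$ and $d=p_\mu(x)-x=(d_t,d_z)$. Optimality, Lemma \ref{lem:B} and $\|\nabla f(x)\|=\|x\|$ give
\begin{equation}\label{eq:step}
\mu d=-\nabla f(x)-\xi,\qquad\xi\in\partial B_x(d),\qquad\|d\|\le\|x\|/\mu,\qquad\|\xi\|\le120\|d\|.
\end{equation}
For $j\in\{-1,0,1\}$, let $M_j=20\begin{pmatrix}2&-j\\-j&2\end{pmatrix}$.

\paragraph{Item 1.} For $a\ne0$, let $M(a)$ have matrix $M_1$ in the basis $(a/|a|,ia/|a|)$, and let $M(0)=M_0$. Then $p_\mu$ commutes with rotations and positive dilations, so it is multiplication by a complex number $\zeta$.

Take $x=(1,0)$ and let $\mu\to\infty$. By \eqref{eq:sandwich}, the convex functions $\mu^2B_x(\cdot/\mu)$ converge pointwise to $\frac12\|\cdot\|_{M_1}^2$. They have the subgradient $\mu\xi$ at $\mu d$, and $\mu d\to-x$ by \eqref{eq:step}. When finite convex functions converge pointwise to a differentiable one, their subgradients along convergent sequences converge to its gradient \cite[Theorem 24.5]{rock}. Thus $\mu\xi\to-M_1x=(-40,20)$. It follows that $\mu d_t\to-1$ and $\mu^2d_z\to-20$. For large $\mu$, the number $\zeta=1+d_t+id_z$ is not real and $|\zeta|<1$.

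\paragraph{Item 2.} Let $M(t,z)=M_{\operatorname{sign}z}$. Then $p_\mu$ commutes with positive dilations and with $z\mapsto-z$. It is enough to consider $x=(1,r)$ with $0\le r\le6/\mu$, and the estimates below are uniform in $r$. By \eqref{eq:step}, $d_t=-1/\mu+O(\mu^{-2})$ and $d_z=O(\mu^{-2})$. The new slope $r^+=(r+d_z)/(1+d_t)$ satisfies $r^+=r+O(\mu^{-2})$. So $|r^+|\le6/\mu$ if $r\le5/\mu$ and $\mu$ is large.

If $r\ge5/\mu$, then \eqref{eq:sandwich} shows that $B_x=\frac12\|\cdot\|_{M_1}^2$ on the open ball of radius $5/(3\mu)$, which contains $d$. Hence $\xi=M_1d$, and $\mu d_z=r-20/\mu+O(\mu^{-2})$. For large $\mu$ we obtain
\[
(1+d_t)(r^+-r)=d_z-rd_t=\frac{2r}\mu-\frac{20}{\mu^2}+O(\mu^{-3})\le-\frac8{\mu^2}+O(\mu^{-3})<0,
\]
so $0<r^+<r$. The cone is therefore invariant. On it, each step multiplies $t$ by a factor in $(0,1-1/(2\mu)]$, and the iterates converge to $0$. \qed

\end{document}
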